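\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hitting Time of Elitist Evolutionary Algorithms on Random Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolutionary algorithms for the knapsack problem are usually tested on random instances, whereas their hitting times have been analyzed on specially structured ones. This paper determines the mean hitting time of the (1+1) evolutionary algorithm on random instances with $n$ items, both with feasibility rules and with greedy repair. With high probability over the instance, the mean hitting time is $n^{\Theta(\log n)}$ from every non-optimal feasible solution, including the empty knapsack. Its maximum over initial solutions is $n^{(6/\pi^2+o(1))\ln n}$. The constant $6/\pi^2$ is the same for both constraint handling techniques, for all capacity ratios, and for all positive Lipschitz item densities. The upper bound follows from a sharp threshold for the fitness landscape: the least $k$ for which every $k$-flip local optimum is a global optimum is $(6/\pi^2+o(1))\ln n$. The lower bound follows from the hitting probability of the second-best solution, which is estimated along a short path that leads away from the optimum.
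\end{abstract}

\begin{IEEEkeywords}
evolutionary algorithms, hitting time, hitting probability, random knapsack problem, constraint handling
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} knapsack problem is a standard test of how evolutionary algorithms (EAs) handle constraints \cite{michalewicz}. Two common techniques are feasibility rules, which reject an overweight offspring, and greedy repair, which removes its least efficient items. A basic question is how many generations each technique needs to find an optimal solution.

He, Chong and Yao \cite{hcy} expressed the mean hitting time of an elitist EA through the hitting probabilities of fitness levels, and bounded these probabilities along paths. They applied the method to three constructed knapsack instances. Greedy repair was faster by factors $\Omega(n)$ and $\Omega(n^{n-2})$ on two of them, and slower by a factor $\Omega(n)$ on the third. In each instance, all but two items are identical. This leaves open what happens on a typical instance, where there are exponentially many fitness levels and none of them is known explicitly.

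This paper answers the question for instances with independent random items. Let $m(x)$ be the mean hitting time of the (1+1) EA from $x$, under either technique. We prove that, with high probability over the instance, every non-optimal feasible solution $x$ satisfies
\begin{equation}\label{eq:main}
n^{c\ln n}\le m(x)\le n^{(6/\pi^2+o(1))\ln n},
\end{equation}
where $c>0$ is an absolute constant. The upper bound is attained at the second-best solution. Thus both EAs take quasi-polynomial mean time, and neither has an exponential advantage.

The proof makes two contributions. First, it determines how many bits must be flipped to improve a solution. About $n$ candidates are needed before one of them fills the knapsack to within $1/n$. The best solutions therefore resemble independent samples from the cheapest distribution of entropy $\ln n$, and two such samples differ in about $(6/\pi^2)\ln n$ bits. An EA may also visit solutions that look nothing like these samples. We show that the same number of flips suffices at \emph{every} solution, by reducing the claim to an integral inequality.

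Second, it bounds a hitting probability without following the trajectory of the EA. An EA with a small mean hitting time must visit a solution from which the optimum is easy to reach. From there we construct a path through one intermediate solution to the second-best solution. This path is unlikely, but the waiting time at its end more than compensates.

Section~\ref{sec:work} discusses earlier work, and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:levels} describes the fitness levels, and Section~\ref{sec:radius} proves the threshold for local optima. Section~\ref{sec:time} proves \eqref{eq:main} and compares the two EAs. Section~\ref{sec:end} gives conclusions and limitations.

\section{Related Work}\label{sec:work}
Upper bounds from fitness levels are described by Wegener \cite{wegener}. Lower bounds were developed by Sudholt \cite{sudholt}, by Doerr and K\"otzing \cite{dk} through visit probabilities, and by He and Zhou \cite{hz}. Our lower bound uses the path approach of \cite{hcy}.

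For the knapsack problem, Zhou and He \cite{zh} analyzed constraint handling on particular instances. He, Mitavskiy and Zhou \cite{hmz} gave instances on which EAs with repair need exponential time even for a constant approximation ratio. Neumann and Sutton \cite{ns} bounded the hitting time when weights and values are favorably correlated. Average-case analyses of EAs exist for approximate partitioning \cite{witt} and for satisfiable random formulas \cite{dns}. We know of no published quasi-polynomial upper bound, or matching lower bound, for the (1+1) EA on random knapsack instances.

Much more is known about specialized algorithms. Lueker \cite{lueker82} bounded the expected integrality gap by $O(\log^2 n/n)$. Goldberg and Marchetti-Spaccamela \cite{gms} and Dyer and Frieze \cite{df} analyzed exchanges of items of small reduced cost, and Beier and V\"ocking \cite{bv} gave an exact algorithm an expected polynomial time bound. We take the reduced-cost description of solutions, and the counting of cheap sets, from this literature; see also \cite{borst}. Those arguments construct a good solution near the optimum of the linear relaxation. An EA needs a better solution near each solution that it may visit.

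Three other ideas are borrowed. Lemma~\ref{lem:complete} adapts the volume growth argument for random subset sums \cite{lueker98,dacunha}. The product distribution used below is familiar from partitions into distinct parts \cite{vershik}. Separating near-optimal solutions by a first-moment count is the usual way to prove an overlap gap, for example in number partitioning \cite{gk}.

\section{Preliminaries}\label{sec:pre}
This section defines the instances and the algorithms, and collects the probabilistic tools.

\subsection{Random Instances and Two EAs}
The value--weight pairs $(v_i,w_i)$, $1\le i\le n$, are independent with a common positive Lipschitz density $\varphi$ on $[0,1]^2$. The uniform density is the standard example. The capacity is $C=\gamma n$, where $0<\gamma<\E w_1$ is fixed. A solution $x\in\{0,1\}^n$ has value $f(x)=\sum v_ix_i$ and \emph{slack} $\sigma(x)=C-\sum w_ix_i$. It is feasible if $\sigma(x)\ge0$. The \emph{ratio} of item $i$ is $v_i/w_i$.

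Almost surely, all ratios are distinct and all solutions have distinct values. Let $X_0$ and $X_1$ be the best and second-best feasible solutions, and let $d$ be the Hamming distance. Throughout,
\[
L=\ln n,\qquad D=\frac{6}{\pi^2}L.
\]
The abbreviation \emph{whp} means with probability $1-o(1)$ over the instance. Constants may depend on $\varphi$ and $\gamma$, and $n$ is large after all constants have been fixed.

Both EAs of \cite{hcy} keep one feasible solution and create an offspring by flipping each bit independently with probability $1/n$.
\begin{enumerate}
\item With \emph{feasibility rules}, an infeasible offspring is rejected.
\item With \emph{greedy repair}, items are removed from the offspring in increasing order of ratio until it is feasible.
\end{enumerate}
A feasible or repaired offspring replaces its parent if it has a larger value.

\subsection{Hitting Time and Hitting Probability}
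Fix the instance. Let $p(x,y)$ be the transition probability, $h(x,y)$ the probability of ever hitting $y$ from $x$, and $m(x)$ the mean hitting time of $X_0$.

\begin{proposition}[{\cite[Theorems 1 and 2]{hcy}, \cite{wegener}}]\label{pro:levels}
(1) $m(x)=\sum_{y\ne X_0}h(x,y)/(1-p(y,y))$.

(2) If the non-optimal solutions are divided by value into $N$ fitness levels, and each solution moves to a better level with probability at least $p_0$, then $m(x)\le N/p_0$.
\end{proposition}

For greedy repair, let $b(x,y)$ count the items of $x$ whose ratio is below that of every item of $y$. For feasibility rules, put $b(x,y)=0$. In a transition from $x$ to $y$, all other differing bits must be flipped by mutation. Hence, if $y$ is feasible and better than $x$,
\begin{equation}\label{eq:trans}
\tfrac14 n^{-d(x,y)}\le p(x,y)\le n^{-d(x,y)+b(x,y)}.
\end{equation}

\subsection{Costs, Marks and Loss}
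Pack the items in decreasing order of ratio, stopping at the first item that does not fit. This is the \emph{break item}; let $\lambda$ be its ratio. Let $s\in[0,1]$ be the slack of the resulting greedy solution. Define constants $\lambda_0,\bar w,\kappa$ by
\[
\E[w_1\mathbf 1\{v_1>\lambda_0w_1\}]=\gamma,\qquad \bar w=\min(1,1/\lambda_0),\qquad \kappa=2\int_0^{\bar w}\varphi(\lambda_0w,w)\,dw.
\]
Item $i$ has \emph{cost} $a_i=\kappa n|v_i-\lambda w_i|/D$. Its \emph{mark} is $u_i=-w_i$ if it is in the greedy solution, and $u_i=w_i$ otherwise.

Represent a solution by the set $A$ of positions where it differs from the greedy solution. We identify sets with indicator vectors, and write $a(q)=\sum a_iq_i$ and $u(q)=\sum u_iq_i$ for any vector $q$. Then $\sigma(A)=s-u(A)$. The optimal value $f_{\rm LP}$ of the linear relaxation is the greedy value plus $\lambda s$. Thus the \emph{loss} of a solution is
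\begin{equation}\label{eq:loss}
\ell(A):=\frac{\kappa n}{D}\bigl(f_{\rm LP}-f(A)\bigr)=a(A)+\frac{\kappa\lambda n}{D}\sigma(A).
\end{equation}
The \emph{core} consists of the items with $a_i\le L^{3/2}$. A subset $A$ of the core is \emph{tight} if $0\le\sigma(A)\le L^3/n$. Whp $\lambda=\lambda_0+o(1)$. Then every feasible solution with loss $O(L)$ is tight, and a slack of $O(1/n)$ adds $o(1)$ to the loss.

In the \emph{reference model}, the core costs are $0$ and the points of a Poisson process of rate $D$ on $[0,L^{3/2}]$. The marks have the even density $\varphi(\lambda_0|u|,|u|)/\kappa$ on $[-\bar w,\bar w]$, and $s$ is uniform on $[0,1]$. The process, the individual marks and $s$ are independent.

\begin{lemma}\label{lem:model}
If an event depends only on $s$ and on the costs and marks in the core, and holds whp in the reference model, then it holds whp for the random instance.
\end{lemma}
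\begin{IEEEproof}
Let $\mathcal E$ be the complementary event, and fix a large $M$. By Chebyshev's inequality, $|\lambda-\lambda_0|\le M/\sqrt n$ except with probability $O(M^{-2})$. By symmetry, we may take item $n$ to be the break item and multiply the probability by $n$.

The ratio of item $n$ lies in the stated range with probability $O(M/\sqrt n)$. Condition only on this ratio $\lambda$, and use it to define the costs, the marks and $s=C-\sum_{v_i>\lambda w_i}w_i$. Item $n$ can be the break item only if $s\in[0,1]$. Items with $v_i\ge1/2$ and $w_i\le\bar w/4$ appear in this sum and lie outside the core. Except with probability $e^{-\Omega(n)}$, there are $\Omega(n)$ of them. Given their indices and all other items, their total weight has density $O(n^{-1/2})$, by the local limit theorem for bounded densities. The same is then true of $s$. Therefore
\[
\Pr(\mathcal E)\le O(M^{-2})+O(M)\sup_\lambda{\Pr}_\lambda(\mathcal E)+o(1),
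\]
where under $\Pr_\lambda$ the variable $s$ is replaced by an independent uniform one.

Under $\Pr_\lambda$, the core items other than $n$ form a binomial point process. Since $\varphi$ is Lipschitz, its intensity is within $O(ML^{5/2}/\sqrt n)$ of the reference intensity in total mass. By Poisson approximation, the two processes are within $o(1)$ in total variation. The mark of item $n$ has density proportional to $w\varphi(\lambda w,w)$. Up to $o(1)$ in total variation, this is at most a constant times the reference density. Thus the supremum is $o(1)$. Finally let $M\to\infty$.
\end{IEEEproof}

We prove all statements about the core in the reference model. There, the core has $O(L^{5/2})$ items whp. If $\psi(a,u)$ is bounded and decays exponentially in $a$, Chebyshev's inequality gives whp
\begin{equation}\label{eq:lln}
\sum_i\psi(a_i,u_i)=D\int_0^\infty\E\,\psi(a,u)\,da+o(L).
\end{equation}

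A \emph{profile} is a vector $q$ with entries in $[0,1]$, indexed by the core. It describes a random set that contains each $i$ independently with probability $q_i$. Let $H(q)$ be the entropy of this set, in natural units. For fixed $T>0$, put $g^T_i=1/(1+e^{a_i/T})$. Both $\ln(1+e^{-a})$ and $a/(1+e^a)$ have integral $\pi^2/12$ over $[0,\infty)$. So whp
\begin{equation}\label{eq:gibbs}
H(g^T)=(T+o(1))L,\qquad a(g^T)=(T^2/2+o(1))L,\qquad u(g^T)=o(L).
\end{equation}
Write $g=g^1$, and let $G$ be the distribution with profile $g$. Then
\begin{equation}\label{eq:G}
G(A)=\frac{e^{-a(A)}}{\prod_i(1+e^{-a_i})}=e^{-a(A)}n^{-1/2+o(1)}.
\end{equation}
Consequently, at most $n^{K+1}$ sets have cost at most $KL$. Moreover, every profile satisfies
\begin{equation}\label{eq:crude}
H(q)\le a(q)+L,\qquad \sum_iq_i\le a(q)+L.
\end{equation}
The first bound holds because relative entropy with respect to $G$ is nonnegative. The second holds because fewer than $L$ items have cost at most $1$.

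\subsection{Two Lemmas on Subset Sums}
In this subsection, the $u_i$ are any independent random variables in $[-1,1]$ with densities at most $K$.

\begin{lemma}\label{lem:spread}
Fix $\delta,J>0$ with $\delta<1$, and a family $\cF$ of $\lfloor n^{1-\delta}\rfloor$ sets. With probability at least $1-n^{-J}$, the union of the intervals $u(B)+[0,1/n]$, $B\in\cF$, has measure at least $n^{-2\delta}$.
\end{lemma}
\begin{IEEEproof}
For affinely independent sets $B_0,\dots,B_r$, the matrix of differences $B_j-B_0$ has a nonzero integer $r\times r$ minor. Conditioning on the remaining coordinates shows that $(u(B_j)-u(B_0))_{1\le j\le r}$ has density at most $K^r$. So the probability that some such $r+1$ members of $\cF$ have sums in one interval of length $1/n$ is at most
\[
n^{(1-\delta)(r+1)}(2K/n)^r\le n^{-J}
\]
for a large constant $r$. An affine space of dimension $r-1$ contains at most $2^{r-1}$ vertices of the cube. Hence, outside this event, no point is covered more than $2^{r-1}$ times.
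\end{IEEEproof}

Call the variables \emph{$K$-regular} if their densities are also at least $1/K$ on a common interval of length $1/K$. Say that a set of reals \emph{fills} an interval if it meets every closed subinterval of length $2/n$.

\begin{lemma}\label{lem:complete}
There is a constant $K_*$, depending only on $K$, with the following property. Fix $\delta>0$ and a finite set $Z\subset[-L^2,L^2]$ such that $Z+[0,1/n]$ has measure at least $n^{-\delta}$. Let $u_1,\dots,u_N$ be $K$-regular, with $N\ge K_*\delta L$. With probability at least $1-e^{-N/K_*}-e^{-\Omega(L^2)}$, there is a set $I$ of at most $K_*\delta L$ indices such that $Z+\{u(B):B\subseteq I\}$ fills some interval of length $2$.
\end{lemma}
\begin{IEEEproof}
Put $r=1/(2K)$ and $c=1/(2K^3)$. The differences $\Delta_j=u_{2j}-u_{2j-1}$ have densities at most $K$, and at least $c$ on $[-r,r]$. Examine them in turn. To \emph{keep} $\Delta_j$ means to replace $Z$ by $Z\cup(Z+\Delta_j)$. Choose an interval $J$ of length $r$ for which $V=(Z+[0,1/n])\cap J$ initially has measure at least $n^{-2\delta}$. There are three phases.

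1) Let $v=\min(|V|,|J\setminus V|)$. The measure of $(V+\Delta_j)\cap(J\setminus V)$ is at most $v$, and has mean at least $c|V||J\setminus V|\ge crv/2$. It is therefore at least $crv/4$ with probability at least $cr/4$. Keep $\Delta_j$ in that case. This multiplies $|V|/|J\setminus V|$ by at least $1+cr/4$. After $O(\delta L)$ kept differences, $|J\setminus V|\le n^{-\delta}$.

2) Fix the current $V$, and keep the next $\lceil\delta L\rceil$ differences with $|\Delta_j|\le r/4$. A point $z\in n^{-1}\mathbb Z$ in the middle half of $J$ lies outside $V+\Delta_j$ with probability $O(n^{-\delta})$, independently for each kept difference. Except with probability $e^{-\Omega(L^2)}$, all these points are covered. Then $Z$ fills the middle half of $J$.

3) Keep the next $\lceil16/r\rceil$ differences in $[r/8,r/4]$. Each extends the filled interval by at least $r/8$, so its length reaches $2$.

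In every phase, a difference is kept with conditional probability bounded below in terms of $K$. Only $O(\delta L)$ are needed. By the Chernoff bound, the differences run out with probability at most $e^{-N/K_*}$. Let $I$ consist of the kept pairs. Choosing one member of each pair gives a translate of the subset sums of the kept differences.
\end{IEEEproof}

\section{Fitness Levels of a Random Instance}\label{sec:levels}
This section first treats solutions with a large loss. It then gives a criterion for the existence of good solutions, and describes the best ones.

\subsection{Levels Far from the Optimum}
A poor solution need not resemble the greedy solution. The next proof finds items of nearly equal ratio, of which the solution packs some and omits some, and uses them to adjust the weight.

\begin{theorem}\label{thm:coarse}
There is a constant $K_0\ge1$ such that whp every feasible $x$ with $\ell(x)>K_0L$ has a feasible $y$ with $d(x,y)\le L/2$ and $f(y)\ge f(x)+1/n$.
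\end{theorem}
\begin{IEEEproof}
Whp every feasible solution omits $\Omega(n)$ items, while only $o(n)$ items have value below $1/n$. If $\sigma(x)\ge1$, one added item therefore suffices. Assume $\sigma(x)<1$.

\emph{1) A mixed window.} Put $\eta=\min(\gamma,\E w_1-\gamma)/4$. Call an item \emph{central} if its ratio lies in $[\zeta,1/\zeta]$. Choose $\zeta>0$ so that whp the other items weigh at most $\eta n$ in total. A \emph{window} consists of $N=\lceil K_2L\rceil$ central items that are consecutive in ratio, where $K_2$ is chosen below.

If $x$ packed fewer than $\eta N$ items of every window, its weight would be at most $2\eta n+N<C-1$. If it omitted fewer than $\eta N$ items of every window, it would be infeasible. Shifting a window by one item changes the number of packed items by at most one. So some window $W$ has at least $\eta N$ packed and at least $\eta N$ omitted items.

\emph{2) Adjusting the weight.} We claim that, for a constant $\delta>0$, whp the following holds for all such $x$ and $W$. For every $|t|\le\delta L+2$, some set of at most $L/4$ flips in $W$ changes the weight by an amount in $[t-2/n,t]$.

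Condition on all ratios. The central weights are then independent and $K$-regular, with $K$ depending only on $\varphi$ and $\zeta$. Put $\theta=\eta/(8K)$ and $k=\lceil\delta L\rceil$. Let $W_1$ be the first $2\lceil e^{1/\delta}\rceil k$ items of $W$. Each subset $P\subset W_1$ of half that size has at least $n$ subsets of size $k$. Fix $\lfloor n^{1-\delta}\rfloor$ of them, and let $Z_P$ be the set of their weights.

There are $n^{O(1)}$ pairs $(W,P)$, with an exponent independent of $K_2$. Apply Lemma~\ref{lem:spread} to each, and then Lemma~\ref{lem:complete} to $\pm Z_P$ and the weights in $W\setminus W_1$. For large $K_2$, whp all these applications succeed. Also, whp each window has at most $\eta N/4$ items lighter than $\theta$.

Given $x$, choose $P$ on which $x$ is constant. Flips in $P$ realize the weight changes $Z_P$ or $-Z_P$. Resetting $x$ on the corresponding set $I$ realizes a translate of all subset sums of $I$. Together, these changes use $O(\delta L)$ flips and fill an interval of length $2$ within distance $O(\delta L)$ of zero.

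For large $K_2$, the rest of $W$ has at least $\eta N/2\ge L$ packed items of weight at least $\theta$, and as many omitted ones. Flipping these moves the interval in either direction, in steps between $\theta$ and $1$. After $O(\delta L)$ steps, it contains $[t-2/n,t]$. The constants in these $O(\delta L)$ bounds are independent of $\delta$ and $K_2$. Choosing $\delta<1/5$ small and then $K_2$ large proves the claim.

\emph{3) Improving the solution.} Let $\lambda'$ be the ratio of an item in $W$, and put $r_i=|v_i-\lambda'w_i|$. Chernoff bounds and a union bound over a grid of slopes give two facts whp. The ratios in every window span $O(L/n)$, so $r_i=O(L/n)$ on $W$. For each fixed $K'$, only $O(L)$ items have $r_i\le K'L/n$, uniformly in $\lambda'\in[\zeta,1/\zeta]$.

Call an item \emph{wrong} if it is packed with ratio below $\lambda'$, or omitted with ratio above $\lambda'$. By weak duality,
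\begin{equation}\label{eq:dual}
f_{\rm LP}-f(x)\le\lambda'C+\sum_i(v_i-\lambda'w_i)^+-f(x)=\lambda'\sigma(x)+\sum_{i\text{ wrong}}r_i.
\end{equation}
Let $E$ consist of the $k$ wrong items outside $W$ with the largest $r_i$, or all of them if there are fewer. Flip $E$, and use the claim to bring the slack into $[0,2/n]$. This takes at most $L/2$ flips. By the equality in \eqref{eq:dual}, the value increases by at least
\[
\lambda'\sigma(x)+\sum_{i\in E}r_i-O(L^2/n).
\]
Suppose this is less than $1/n$. Then the first two terms are $O(L^2/n)$, and every wrong item outside $E$ has $r_i=O(L/n)$. There are $O(L)$ such items. Now \eqref{eq:dual} gives $\ell(x)=O(L)$, a contradiction for large $K_0$.
\end{IEEEproof}

\subsection{Existence of Solutions from Entropy}
The next two lemmas turn a profile with entropy slightly above $L$ into a feasible solution with negligible slack. From now on, sets representing solutions are subsets of the core.

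\begin{lemma}\label{lem:count}
Fix $K,c,\delta>0$. Whp the following holds for every profile $q$ with $a(q)\le KL$ and $H(q)\ge(1+2c)L$, and any four linear forms with coefficients in $[-1,1]$. At least $n^{1+c}$ subsets $B$ of the support of $q$ have $a(B)\le a(q)+\delta L$ and give each form a value within $\delta L$ of its value at $q$.
\end{lemma}
\begin{IEEEproof}
Draw $B$ from the distribution $Q$ with profile $q$. By Markov's inequality, the cost bound holds with probability at least $\delta/(K+\delta)$. By \eqref{eq:crude}, each form has variance $O(L)$. The variable $-\ln Q(B)$ has mean $H(q)$ and variance $O(\sum\sqrt{q_i})=O(L^{7/4})$, by the Cauchy--Schwarz inequality. Thus, with probability bounded away from zero, $B$ meets all requirements and $Q(B)\le n^{-1-3c/2}$.
\end{IEEEproof}

The set $\Gamma$ in the next lemma is needed only for greedy repair.

\begin{lemma}\label{lem:round}
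Fix $K,c,\eps>0$. There is $\delta>0$ with the following property. Take a list, determined by the costs, of at most $n^K$ families of sets of cost at most $KL$. Whp the following holds for every listed family $\cF$ and every set $\Gamma$ of items.

Suppose that at least $n^{1+c}$ members $B$ of $\cF$ avoid $\Gamma$ and have $|u(B)|\le\delta L$. Then there are two distinct sets with slack in $[0,5/n]$. Each is obtained from a member of $\cF$ that avoids $\Gamma$ by adding at most $\eps L$ items, of total cost at most $\eps L$, all satisfying $a_i\le|u_i|/\delta$.
\end{lemma}
\begin{IEEEproof}
Call an item \emph{cheap} if $a_i\le K_1$. With $\theta=c/(2K)$, the number of sets of non-cheap items with cost at most $KL$ is at most
\[
e^{\theta KL}\prod_{a_i>K_1}(1+e^{-\theta a_i})\le n^c
\]
for large $K_1$, by \eqref{eq:lln}. There are at most $K_1L$ cheap items. Let $P_\pm$ consist of the items with $K_1<a_i\le\delta^{-1/2}$ and $\pm u_i\ge\bar w/2$. For small $\delta$, whp both sets have size $\Omega(\delta^{-1/2}L)$. Condition on the costs and on $P_\pm$. The cheap marks remain independent with bounded densities. The marks in $P_+$ are regular and independent of them.

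The members with small $|u(B)|$ depend on the marks, so we take a union bound over their possible descriptions. A \emph{label} $(\cF,T,W,\bar u,z)$ consists of a listed family $\cF$, a non-cheap set $T$ of cost at most $KL$, a set $W$ of cheap items, a vector $\bar u$ of multiples of $\delta/K_1$ in $[-1,1]$ indexed by the cheap items, and an integer $|z|\le(K+2)L$. There are $n^{O(\ln(1/\delta))}$ labels. A label is \emph{admissible} if at least $n$ sets $S\subseteq W$ satisfy
\[
S\cup T\in\cF,\qquad |\bar u(S)+z|\le3\delta L.
\]
For each admissible label, fix $\lfloor n^{1-\delta}\rfloor$ of these sets without looking at the marks. Apply Lemma~\ref{lem:spread} to them, and then Lemma~\ref{lem:complete} to their sums and half of $P_+\setminus T$. The latter fails with probability $n^{-\Omega(\delta^{-1/2})}$. For small $\delta$, whp all applications succeed.

Now let $\cF$ and $\Gamma$ satisfy the hypothesis. At least $n$ of the given members have the same non-cheap part $T$. Let $W$ be the cheap items outside $\Gamma$, let $\bar u$ be the marks rounded towards zero, and let $z=\lfloor u(T)\rfloor$. This label is admissible, and its fixed sets satisfy $|u(S\cup T)|\le5\delta L$. Hence the sums $u(S\cup T\cup B)$, $B\subseteq I$, fill an interval of length $2$ within distance $O(\delta L)$ of zero.

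Adding $O(\delta L)$ unused items of $P_+$ or $P_-$ moves this interval so that it contains $[s-5/n,s]$. We obtain one set with slack in $[0,2/n]$ and another with slack in $[3/n,5/n]$. The $O(\delta L)$ added items have total cost $O(\sqrt\delta L)$ and satisfy $a_i/|u_i|\le2\delta^{-1/2}/\bar w$. All requirements hold for small $\delta$.
\end{IEEEproof}

\subsection{The Top Levels}
Let $\cL(t)$ be the family of tight sets of cost at most $(1/2+t)L$. It contains every feasible solution with loss at most $(1/2+t)L$.

\begin{lemma}\label{lem:first}
Fix $r\le4$ and $\eps>0$. Let $\mathcal B$ be a collection of affinely independent $r$-tuples of sets, determined by the costs. If $r=1$, it may also depend on the marks. If whp $G^{\otimes r}(\mathcal B)\le n^{-t_1-\dots-t_r-\eps}$, then whp $\mathcal B$ is disjoint from $\cL(t_1)\times\dots\times\cL(t_r)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:G}, at most $n^{r-\eps+o(1)}$ tuples in $\mathcal B$ meet the cost bounds. Given the marks, the first slack of a tuple is uniform on a unit interval. The differences of its slacks have bounded joint density, as in Lemma~\ref{lem:spread}. So all its sets are tight with probability $O((L^3/n)^r)$. Take a union bound.
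\end{IEEEproof}

Let $A_0,A_1$ be the sets representing $X_0,X_1$. Let $\Gamma_M=\{i:u_i>0,\ a_i>Mu_i\}$. These are exactly the items of ratio below $\lambda-MD/(\kappa n)$.

\begin{lemma}\label{lem:top}
The following statements hold whp.

(1) For a deterministic sequence $t_n\to0$, both $A_0$ and $A_1$ lie in $\cL(t_n)$.

(2) For fixed $0<t\le0.09$, any two distinct solutions $x,y$ in $\cL(t)$ satisfy
\[
|d(x,y)-D|\le2\sqrt t\,L,\qquad b(x,y)\le6tL.
\]

(3) For each fixed $M$, the solution $X_0$ contains an item of $\Gamma_M$.
\end{lemma}
\begin{IEEEproof}
1) Fix $T>1$ and $\eps>0$. Apply Lemma~\ref{lem:count} to $g^T$, using \eqref{eq:gibbs}. Then apply Lemma~\ref{lem:round} to the family of sets of cost at most $(T^2/2+\eps)L$. This gives two feasible solutions with loss at most $(T^2/2+3\eps)L$. Let $T\to1$ and $\eps\to0$ sufficiently slowly.

2) The distance between two independent samples from $G$ is a sum of independent Bernoulli variables. Its mean is $2\sum g_i(1-g_i)=D+o(L)$. By the Chernoff bound, it differs from $D$ by more than $2\sqrt tL$ with probability at most $2\exp(-(4-o(1))tL^2/(3D))\le n^{-2.1t}$. Lemma~\ref{lem:first} gives the distance bound.

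By \eqref{eq:lln}, $L^{-1}\sum_{i\in\Gamma_M}g_i$ converges to a continuous function of $M$ that decreases from $3\ln2/\pi^2>0.2$ to $0$. Choose $M$ for which the limit is $2t$. Then
\[
G(A\cap\Gamma_M=\emptyset)\le n^{-2t+o(1)},\qquad
G(|A\cap\Gamma_M|\ge6tL)\le n^{-6t+2(e-1)t+o(1)}.
\]
By Lemma~\ref{lem:first}, every solution in $\cL(t)$ contains between $1$ and $6tL$ items of $\Gamma_M$. All items counted by $b(x,y)$ therefore lie in $\Gamma_M$, and there are at most $6tL$ of them.

3) In the preceding argument, $M\to\infty$ as $t\to0$.
\end{IEEEproof}

\section{Estimate Improvement Radius by Entropy}\label{sec:radius}
This section determines the \emph{improvement radius}
\[
\rho=\max_{x\ne X_0}\ \min\{d(x,y):f(y)>f(x)\},
\]
where $x$ and $y$ range over feasible solutions. Every $k$-flip local optimum is globally optimal if and only if $k\ge\rho$.

\subsection{An Integral Inequality}
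The following inequality is what allows atypical solutions to be improved with as few flips as typical ones.

\begin{lemma}\label{lem:integral}
Let $0\le\mu<\pi^2/6$, $\theta=1-6\mu/\pi^2$, and
\[
\psi_\mu(t)=\ln\left[(1+e^{-\mu-t})^{-1/\theta}+(1+e^{-\mu+t})^{-1/\theta}\right].
\]
Then $\int_0^\infty\psi_\mu(t)\,dt\le0$.
\end{lemma}
\begin{IEEEproof}
Put $k=1/\theta$, $X=e^{-\mu-t}$ and $Y=e^{-\mu+t}$. Since $\psi_0=0$, assume $k>1$.

\emph{Case $k\ge2$.} The inequality $\psi_\mu(t)\le0$ is equivalent to $((1+X)^k-1)((1+Y)^k-1)\ge1$. We have $(1+X)^k-1\ge kX(1+kX/4)$, and likewise for $Y$. So the product is at least $z^2(1+z/4)^2$, where $z=ke^{-\mu}$. For $k\ge2$, the quantity $z$ increases with $\mu$. Hence $z\ge2e^{-\pi^2/12}>0.87$, and the product exceeds $1$.

\emph{Case $1<k<2$.} Here $\mu<1$. Define $j(t)=\ln((1+Y)/(1+X))$ and $r(t)=t-j(t)$. Direct calculation gives
\[
r'(t)=\frac1{1+X}+\frac1{1+Y}-1=\frac{\sinh\mu}{\cosh\mu+\cosh t}<\frac12.
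\]
On $[0,\infty)$, the function $j$ increases from $0$ to $\infty$, and $r$ increases from $0$ to $\mu$. Let
\[
h_k(j)=\frac{k\ln(1+e^{-j})-\ln(1+e^{-kj})}{k-1}.
\]
This is the R\'enyi entropy of order $k$ of a coin with log-odds $j$. Then
\begin{equation}\label{eq:renyi}
\theta\psi_\mu(t)=\ln(1+r'(t))-(1-\theta)h_k(j(t)).
\end{equation}

Since $\cosh\mu+\cosh t\le\cosh^2(\mu/2)(1+\cosh t)$, we have $r'(t)\ge\tanh(\mu/2)/\cosh^2(t/2)$. Thus $\int_0^\infty(r')^2\,dt\ge\frac43\tanh^2(\mu/2)\ge\mu^2/4$. Using $\ln(1+z)\le z-z^2/3$ on $[0,1/2]$, we obtain
\begin{equation}\label{eq:part1}
\int_0^\infty\ln(1+r')\,dt\le\mu-\mu^2/12.
\end{equation}

For the second term of \eqref{eq:renyi}, split $dt=dj+dr$. First, $\int_0^\infty h_k(j)\,dj=(1+\theta)\pi^2/12$. Next, substituting $t=j+r$ in the definition of $j$ gives
\[
e^{-j}=\frac{1-e^{-(\mu-r)}}{1-e^{-(\mu+r)}}\ge\frac{\mu-r}{\mu+r},
\]
because $(1-e^{-z})/z$ decreases. Hence $\tanh(j/2)\le r/\mu$. R\'enyi entropy does not increase with its order, so
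\[
h_k(j)\ge h_2(j)=\ln\frac2{1+\tanh^2(j/2)}\ge\ln\frac2{1+r^2/\mu^2}.
\]
The last expression has integral $(2-\pi/2)\mu$ over $0\le r\le\mu$. Therefore
\[
(1-\theta)\int_0^\infty h_k(j(t))\,dt\ge\mu-\frac{3(\pi-3)}{\pi^2}\mu^2\ge\mu-0.044\mu^2.
\]
This exceeds the bound in \eqref{eq:part1}.
\end{IEEEproof}

\subsection{A Profile near Every Tight Set}
\begin{lemma}\label{lem:profile}
Fix $K,\delta>0$. Whp every tight set $A$ with $a(A)\le KL$ has a profile $q$ with
\[
H(q)\ge(1-\delta)L,\quad a(q)\le a(A)+\delta L,\quad |u(q)|\le\delta L,\quad \|q-A\|_1\le D+\delta L.
\]
\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$ and a large $R$. For $(\mu,\beta,\nu)$ in the box $[0,R]\times[\eta,R]\times[-R,R]$, define
\[
F(q;\mu,\beta,\nu)=H(q)-\mu(\|q-A\|_1-D)-\beta\,a(q-A)-\nu\,u(q-A).
\]
Put $t_i=\beta a_i+\nu u_i$. Let $e_i=-1$ for $i\in A$, and $e_i=1$ otherwise. Maximizing in each coordinate gives
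\[
\Psi_A(\mu,\beta,\nu):=\max_qF=\mu D+\sum_i\ln(1+e^{-\mu-e_it_i}).
\]

First, we show that at any fixed point of the box, whp $\Psi_A\ge(1-\eta/2)L$ for all tight $A$. This is clear if $\mu D\ge L$. Otherwise let $\theta=1-\mu D/L$, and consider the product distribution on sets
\[
Q(A)=\prod_i(1+e^{-\mu-e_it_i})^{-1/\theta}e^{-\psi_\mu(t_i)}.
\]
At most $n^{1-\eta/4}$ sets have $Q(A)\ge n^{-1+\eta/4}$. As $Q$ is independent of $s$, whp none of them is tight. Every tight set then satisfies
\[
\Psi_A=(1-\theta)L-\theta\ln Q(A)-\theta\sum_i\psi_\mu(t_i)\ge(1-\eta/4)L-\theta\sum_i\psi_\mu(t_i).
\]
The function $\psi_\mu$ is even and decays exponentially. Pairing the marks $u$ and $-u$ in \eqref{eq:lln} gives
\[
\sum_i\psi_\mu(t_i)=\frac D\beta\int_0^\infty\psi_\mu(t)\,dt+o(L).
\]
Lemma~\ref{lem:integral} now proves the assertion.

Second, each partial derivative of $\Psi_A$ on the box is bounded in absolute value by
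\[
D+\sum_{i\in A}(1+a_i)+\sum_i(1+a_i)e^{R-\eta a_i}=O(L),
\]
uniformly over $a(A)\le KL$. Using a fixed finite grid, we conclude that whp $\Psi_A\ge(1-\eta)L$ on the whole box, for all the sets in the lemma.

Finally, $F$ is concave in $q$ and affine in $(\mu,\beta,\nu)$. By the minimax theorem, one profile $q$ satisfies $F\ge(1-\eta)L$ on the whole box. The point $(0,\eta,0)$ gives $H(q)\ge(1-\eta-\eta K)L$. By \eqref{eq:crude}, $H(q)\le a(q-A)+(K+1)L$. The points $(0,R,0)$, $(R,1,0)$ and $(0,1,\pm R)$ then give
\[
\max\{a(q-A),\ \|q-A\|_1-D,\ |u(q-A)|\}\le\frac{(K+1)L}{R-1}.
\]
Since $A$ is tight, $|u(A)|\le1$. Small $\eta$ and large $R$ give the result.
\end{IEEEproof}

\subsection{The Sharp Threshold}
\begin{theorem}\label{thm:radius}
Whp, $\rho=(6/\pi^2+o(1))\ln n$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:top}, $\rho\ge d(X_1,X_0)\ge D-o(L)$.

For the upper bound, fix $0<t\le0.09$, and consider a non-optimal feasible solution $A$. If $\ell(A)>K_0L$, Theorem~\ref{thm:coarse} gives an improvement within distance $L/2<D$. If $\ell(A)\le(1/2+t)L$, then $X_0$ is within distance $D+2\sqrt tL$.

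In the remaining case, take $q$ from Lemma~\ref{lem:profile} with accuracy $\delta'$, and put $q'=(1-t)q+t\,g^{1+t/2}$. By \eqref{eq:gibbs}, $a(g^{1+t/2})\le\ell(A)-0.4tL$. Concavity of entropy and \eqref{eq:crude} give
\begin{align*}
H(q')&\ge(1+t^2/2-2\delta')L,& a(q')&\le\ell(A)-(0.4t^2-\delta')L,\\
|u(q')|&\le2\delta'L,& \|q'-A\|_1&\le D+\delta'L+(K_0+3)tL.
\end{align*}
For every set $A'$ of cost at most $K_0L$ and every integer $0\le j\le K_0L$, list the family
\[
\{B:\ a(B)\le j,\ |A'\triangle B|\le D+(K_0+4)tL\}.
\]
The list depends only on the costs and has at most $n^{K_0+2}$ members. Take $\delta$ from Lemma~\ref{lem:round} with $c=t^2/5$ and $\eps=t^2/10$, and choose $\delta'$ much smaller than $\delta$ and $t^2$.

Apply Lemma~\ref{lem:count} to $q'$ with accuracy $\delta'$, noting that $|A\triangle B|$ is affine in $B$. It shows that the family with $A'=A$ and $j=\lfloor\ell(A)-t^2L/4\rfloor$ satisfies the hypothesis of Lemma~\ref{lem:round}. We obtain a feasible solution within distance $D+(K_0+5)tL$ of $A$, with loss at most $j+t^2L/10+o(1)<\ell(A)$. Since $t$ is arbitrarily small, the theorem follows.
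\end{IEEEproof}

\section{Hitting Times of the Two Algorithms}\label{sec:time}
This section proves \eqref{eq:main}. Each theorem holds for feasibility rules and for greedy repair.

\subsection{The Worst Initial Solution}
\begin{theorem}\label{thm:worst}
Whp, both $\max_xm(x)$, over feasible $x$, and $m(X_1)$ equal $n^{(6/\pi^2+o(1))\ln n}$.
\end{theorem}
\begin{IEEEproof}
Give each feasible solution with loss at most $K_0L$ its own level. Group the others by half-open value intervals of length $1/n$. There are $n^{O(1)}$ levels. By Theorems~\ref{thm:coarse} and~\ref{thm:radius} and by \eqref{eq:trans}, each non-optimal level is left with probability at least $n^{-D-o(L)}$. Proposition~\ref{pro:levels} gives $m(x)\le n^{D+o(L)}$.

Conversely, $m(X_1)=1/p(X_1,X_0)\ge n^{D-o(L)}$ by \eqref{eq:trans} and Lemma~\ref{lem:top}.
\end{IEEEproof}

No other mutation rate lowers this constant. Leaving $X_1$ requires $k=D+o(L)$ prescribed bits to flip and $\Omega(n)$ prescribed bits to stay unchanged. At any rate, this has probability at most $(O(k)/n)^k=n^{-D+o(L)}$.

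\subsection{A Path to the Second-Best Solution}
From a solution near $X_0$, a direct jump to $X_1$ has probability about $n^{-D}$. This only cancels the waiting time at $X_1$. We therefore use an intermediate solution $Y$ that is unusually close to both $X_0$ and $X_1$. These two savings in distance together exceed the saving that $Y$ has towards any single better solution.

\begin{lemma}\label{lem:relay}
Fix a sufficiently small absolute constant $\tau>0$, and put $t=0.09\tau^2D/L$. Whp there is a feasible solution $Y$ with the following properties, where the implied constants are absolute.

(1) $\ell(Y)\le(1/2+t)L$ and $\sigma(Y)\le5/n$. Also, $Y$ contains no item of the set $\Gamma$ of items whose ratio is below that of every item of $X_0$.

(2) $d(Y,X_j)=(1-\tau/6)D+O(\tau^2L)$ for $j=0,1$.

(3) $d(Y,y)\ge(1-0.33\tau)D$ for every feasible $y$ better than $Y$.
\end{lemma}
\begin{IEEEproof}
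Put $V_i=g_i(1-g_i)$ and $\xi_i(A)=\mathbf 1\{i\in A\}-g_i$. Define
\[
U(A)=\sum_i(1-2g_i)\xi_i(A),\qquad R(A,B)=\sum_i\xi_i(A)\xi_i(B).
\]
Expanding in each coordinate gives
\begin{equation}\label{eq:dist}
|A\triangle B|=2\sum_iV_i+U(A)+U(B)-2R(A,B).
\end{equation}
By \eqref{eq:lln}, up to errors $o(L)$,
\[
\sum V_i=\frac D2,\qquad\sum V_i^2=\frac D{12},\qquad\sum(1-2g_i)^2V_i=\frac D6,\qquad\sum a_iV_i=D\ln2.
\]
Under $G^{\otimes2}$, a sum of bounded independent terms with variance $O(L)$ deviates from its mean by $\Omega(L)$ with probability $n^{-\Omega(1)}$, by Bernstein's inequality. By Lemmas~\ref{lem:first} and~\ref{lem:top}(1), each such sum, evaluated at $(A_0,A_1)$, is whp within $o(L)$ of its mean. A sum involving only one of the two sets may also depend on the marks. We use this for all sums involving $A_0,A_1$ in the construction. In particular, $U(A_j)=o(L)$.

\emph{1) Construction.} Consider the profile
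\[
q_i=g_i+V_i\bigl(\tau\xi_i(A_0)+\tau\xi_i(A_1)+\tau^2/8\bigr).
\]
Extend $U$ and $R$ affinely to profiles. Up to errors $o(L)$,
\[
a(q)=\frac L2+\frac{\ln2}8\tau^2D,\qquad u(q)=0,\qquad |U(q)|\le\frac{\tau^2D}{16},\qquad R(q,A_j)=\frac{\tau D}{12}.
\]
The derivative of binary entropy at $g_i$ is $a_i$, and $|q_i-g_i|\le3\tau V_i$. Taylor expansion gives
\begin{align*}
H(q)&=H(g)+a(q-g)-(1+O(\tau))\sum_i\frac{(q_i-g_i)^2}{2V_i}\\
&=L+\Bigl(\frac{\ln2}8-\frac1{12}+O(\tau)\Bigr)\tau^2D+o(L).
\end{align*}
Here $1/12<(\ln2)/8<0.087$. So $H(q)\ge(1+\Omega(\tau^2))L$.

By Lemma~\ref{lem:top}(3), whp $\Gamma\subseteq\Gamma_M$ for each fixed $M$. Thus $\sum_{i\in\Gamma}(1+a_i)g_i=o(L)$, and setting $q_i=0$ on $\Gamma$ changes each of the above quantities by $o(L)$.

For every pair $A'_0,A'_1$ of sets of cost at most $L$, list the family of sets $B$ with
\[
a(B)\le L/2+0.088\tau^2D,\qquad |U(B)|\le\tau^2L,\qquad |R(B,A'_j)-\tau D/12|\le\tau^2L\quad(j=0,1).
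\]
Apply Lemma~\ref{lem:count} to the modified profile. Then apply Lemma~\ref{lem:round}, with $\eps=\tau^2/1000$, to the family of $(A_0,A_1)$. The added items lie outside $\Gamma_{1/\delta}$, and hence outside $\Gamma$. No greedy item is in $\Gamma$. We obtain a set $B$ whose solution $Y$ satisfies (1), with
\begin{equation}\label{eq:Y}
U(B)=O(\tau^2L),\qquad R(B,A_j)=\tau D/12+O(\tau^2L).
\end{equation}
Now (2) follows from \eqref{eq:dist}. In particular, $Y$ differs from $X_0$ and $X_1$, and is worse than both.

\emph{2) Isolation.} For $y=X_0$ and $y=X_1$, statement (3) follows from (2). Any other better solution is a set $B'\in\cL(t)$. By Lemma~\ref{lem:top}(2), the six squared Euclidean distances among $A_0,A_1,B,B'$ are all $(1+O(\tau))D$. For small $\tau$, these four points form a nearly regular tetrahedron and are affinely independent. Consider
\[
S=2R(B,A_0)+2R(B,A_1)+2R(B,B')-U(B').
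\]
If the four sets were independent samples from $G$, then $S$ would be a sum of bounded independent terms of mean zero. Its four displayed parts would be uncorrelated, so its variance would be
\[
12\sum V_i^2+\sum(1-2g_i)^2V_i=7D/6+o(L).
\]
For small $\tau$, Bernstein's inequality gives
\[
G^{\otimes4}(S\ge0.66\tau D)\le\exp\bigl(-(\tfrac37\cdot0.66^2-O(\tau))\tau^2D\bigr)\le e^{-0.185\tau^2D}.
\]
Since $n^{2t}=e^{0.18\tau^2D}$, Lemma~\ref{lem:first} applies to $\cL(t_n)^2\times\cL(t)^2$. Thus whp $S<0.66\tau D$ for all the quadruples under consideration. By \eqref{eq:Y},
\[
2R(B,B')-U(B')\le(0.66-1/3)\tau D+O(\tau^2L).
\]
As $0.66-1/3<0.33$, equation \eqref{eq:dist} proves (3) for small $\tau$.
\end{IEEEproof}

\subsection{Every Initial Solution}
\begin{theorem}\label{thm:every}
There is an absolute constant $c>0$ such that whp $m(x)\ge n^{c\ln n}$ for every non-optimal feasible $x$.
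\end{theorem}
\begin{IEEEproof}
Take $\tau,t,Y,\Gamma$ from Lemma~\ref{lem:relay}, and put $c=\tau/2000$. Suppose that $m(x)\le n^{cL}$ for some $x\ne X_0$. Define
\[
\mathcal N=\{z\ne X_0:\ p(z,X_0)\ge n^{-cL}/2\}.
\]
Summing over generations shows that the chain enters $X_0$ from outside $\mathcal N$ with probability at most $m(x)n^{-cL}/2\le1/2$. So it hits $\mathcal N$ with probability at least $1/2$. We estimate $h(x,X_1)$ along the path $\mathcal N\to Y\to X_1$.

Let $z\in\mathcal N$. By \eqref{eq:trans}, $d(z,X_0)-b(z,X_0)\le cL+1$. Lemma~\ref{lem:top}(2) then implies $z\notin\cL(t)$, so $Y$ is better than $z$. We claim that
\begin{equation}\label{eq:zY}
p(z,Y)\ge\tfrac14n^{-cL-1-d(X_0,Y)}.
\end{equation}
For feasibility rules, this follows from the triangle inequality. For greedy repair, flip exactly the positions outside $\Gamma$ where $z$ and $Y$ differ. There are at most $d(z,X_0)-b(z,X_0)+d(X_0,Y)$ of them. The offspring consists of $Y$ and some items of $\Gamma$, whose ratios are below those of all items of $Y$. The expected number of items with ratio at most $2\lambda_0$ and weight at most $5/n$ is $O(1/n)$. So whp every item of $\Gamma$ is heavier than $\sigma(Y)$. Repair then returns exactly $Y$, which proves \eqref{eq:zY}. Consequently,
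\[
h(x,Y)\ge n^{-cL-(1-\tau/6)D-O(\tau^2L)}.
\]

At most $n^2$ feasible solutions are better than $Y$. By \eqref{eq:trans} and Lemmas~\ref{lem:top}(2) and~\ref{lem:relay}(3),
\[
1-p(Y,Y)\le n^{2-(1-0.33\tau)D+6tL}.
\]
Hence
\[
h(Y,X_1)\ge\frac{p(Y,X_1)}{1-p(Y,Y)}\ge n^{(1/6-0.33)\tau D-O(\tau^2L)}.
\]
Proposition~\ref{pro:levels}, the strong Markov property and Theorem~\ref{thm:worst} now give
\[
m(x)\ge h(x,Y)\,h(Y,X_1)\,m(X_1)\ge n^{\tau D/300-cL-O(\tau^2L)}.
\]
We have $\tau D/300>4cL$. For small $\tau$, the last bound exceeds $n^{cL}$, a contradiction.
\end{IEEEproof}

\subsection{Comparison of the Two Techniques}
Write $m_{\rm F}$ and $m_{\rm R}$ for the mean hitting times with feasibility rules and with greedy repair. Theorem~\ref{thm:worst} immediately gives the following.

\begin{corollary}
Whp, $m_{\rm F}(x)/m_{\rm R}(x)$ and its reciprocal are at most $n^{O(\log n)}$ for every non-optimal feasible $x$, and
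\[
\frac{\ln\max_xm_{\rm F}(x)}{\ln\max_xm_{\rm R}(x)}=1+o(1).
\]
\end{corollary}

The exponential speedup found in \cite{hcy} therefore does not occur on a typical instance. Repair removes for free only the items that are less efficient than everything in the target solution. Near-optimal solutions are interleaved in the ratio order, so at the second-best solution this saves only $o(\log n)$ of the required flips.

\section{Conclusions}\label{sec:end}
On a typical random knapsack instance, the (1+1) EA has mean hitting time $n^{\Theta(\log n)}$ from every non-optimal feasible solution, under either constraint handling technique. The constant $6/\pi^2$ governs both the worst initial solution and the neighborhood size at which local search becomes exact. The analysis also shows that hitting probabilities can be estimated along paths even when the fitness levels have no explicit description.

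Two questions remain open. First, the constant in Theorem~\ref{thm:every} is small, and we have not proved that the empty knapsack attains $6/\pi^2$. Second, the lower bound concerns the mean over runs on a fixed instance. It does not show that most runs from the empty knapsack are slow. The upper bound does hold for most runs, by Markov's inequality.

\end{document}
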